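# Scanning an ordered instrument without a response model: honest intervals and minimax rates for nonrandom missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean of a continuous outcome that is missing not at random, when an ordered instrument is available and the response probability is known only to be bounded below. Ganguli and Todem (2021) scanned the dichotomizations of such an instrument under an exponential tilting model. We show that the ordering can replace that model. A sequential scan yields a confidence interval that is valid in finite samples for every measurable response mechanism, without completeness, smoothness or identification assumptions. Its length is minimax optimal simultaneously over a scale of degrees of ill-posedness. When a smooth transformation of the instrument is unbiased for the outcome, the length is of order $n^{-2/(4+d)}$, where $d-1$ is the number of auxiliary variables. For $d=1$ we also determine the value of stronger orderings. Given such a transformation, total positivity of order $s+1$ makes the minimax estimation rate $n^{-2s/(4s+1)}$. For intervals that do not presuppose the transformation, neither total positivity nor completeness improves on $n^{-2/5}$, even at laws that follow the tilting model.

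## 1 Introduction

When the chance of observing an outcome depends on the outcome itself, methods that assume missingness at random are biased, and the observed data alone do not reveal by how much (Little & Rubin, 2002). A common remedy is a nonresponse instrument, or shadow variable. This is a fully observed variable that is related to the outcome but has no further bearing on response (D'Haultfœuille, 2010; Wang *et al.*, 2014; Miao *et al.*, 2024). The instrument is usually combined with a model for the response mechanism, which is the part of the problem about which least is known.

Let $y$ be the outcome and $\delta$ its response indicator. Let $u$ be a vector of auxiliary variables and $z$ a vector of instruments, so that

$$
\mathrm{pr}(\delta=1\mid y,u,z)=\pi(y,u). \tag{1}
$$

We observe $n$ independent copies of $(\delta,\delta y,u,z)$, and the target is $\mu=E(y)$. Kim & Yu (2011) introduced the tilting model $\pi(y,u)=[1+\exp\{g(u)+\gamma y\}]^{-1}$, and Shao & Wang (2016) estimated $\gamma$ from a discrete instrument. For a continuous instrument, Ganguli & Todem (2021) fitted the model to each dichotomization $I\{z\le\xi\}$ and integrated the estimates over $\xi$. They attributed their gains to the intrinsic order of the instrument. Their theory lets the limit of the fitted $\gamma$ vary with $\xi$, which can happen only if the tilting model is wrong. This raises the question of what an ordered instrument reveals about $\mu$ when there is no response model at all.

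Existing methods that avoid a parametric propensity restrict something else. Tang *et al.* (2003) and Zhao & Ma (2022) use a parametric outcome model. Chen *et al.* (2026) treat outcomes with finitely many values. The closest work is that of Li *et al.* (2023), who characterize nonparametric identification of $\mu$ and impute with a *representer*, that is, a function $b$ with $E\{b(u,z)\mid y,u\}=y$. Their root-$n$ theory assumes a smooth representer and a further smoothness condition tied to $1/\pi$. Bennett *et al.* (2023) likewise place the solutions of both inverse problems in classes of limited complexity.

There are also several negative results. Completeness, the usual identifying condition, is untestable (Canay *et al.*, 2013). Wald intervals for such functionals are not uniformly valid (Smucler *et al.*, 2025), and the functionals can be discontinuous in the observed law (Graham & Rotnitzky, 2026). Chetverikov & Wilhelm (2017) showed that an ordered instrument helps in instrumental regression, but they also require the unknown function to be monotone.

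We leave $\pi$ arbitrary, apart from a lower bound, and assume that the instrument is stochastically monotone. We construct an interval with finite-sample coverage over this entire model and prove that its length adapts optimally to the strength of identification. We then show that each further order of total positivity is worth one derivative for estimating $\mu$, although no derivative of the propensity or of any density is assumed. To our knowledge, these are the first sharp rates for a continuous outcome in which the ordering of the instrument takes the place of both a response model and an outcome model. All proofs are in the Supplementary Material.

## 2 The sequential scanning method

Write $v=(y,u)$ and $x=(u,z)$. We take $v\in[0,1]^d$, so that $d=1$ means there are no auxiliary variables. After increasing transformations we may take $z\in[0,1]^k$; ordinal instruments are allowed.

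Conditions 1–3 in the Appendix require that (1) holds with $\pi\ge1/\Lambda$, that $\mathrm{pr}(z\le\xi\mid v)$ is monotone in each coordinate of $v$, and that $v$ has density at most $D$. Let $\mathcal P$ be the set of laws satisfying them. By (1), the law of $z$ given $v$ is the same among respondents as in the population. The ordering is therefore a property of the observed-data law.

Let $W$ be the product measure on thresholds $\xi\in[0,1]^{d-1+k}$ whose factors put half their mass uniformly on $[0,1]$ and half at $1$. A *scan* is a weighted integral of dichotomizations,

$$
b_\beta(x)=\int I\{x\le\xi\}\,\beta(\xi)\,W(d\xi)=\langle\beta,\Phi(x)\rangle,\qquad \beta\in L_2(W).
$$

Here $\Phi(x)=I\{x\le\cdot\,\}$ has norm at most one. Every smooth function of $x$ is a scan.

Put $Tb(v)=E\{b(x)\mid v\}$, and let $r=1/\pi-1$ be the odds of nonresponse. Imputing missing outcomes by $b(x)$ has bias

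$$
E\{\delta y+(1-\delta)b(x)\}-\mu=E[\delta\, r(v)\{Tb(v)-y\}]. \tag{2}
$$

The difficulty is that $r$ is an arbitrary bounded function. However, each dichotomization of $z$ has a monotone regression on $v$, so it is insensitive to rapid oscillations of $r$. Divide $[0,1]^d$ into $K=m^d$ equal cubes. Replacing $r$ in (2) by its averages over these cells changes the bias of $b_\beta$ by $O\{(1+\|\beta\|)/m\}$. It thus suffices to control the respondents' residual totals in the cells.

We do this sequentially. Let $e(v)\in\mathbb R^K$ be $K^{1/2}$ times the indicator vector of the cell containing $v$. For a level $1-\alpha$, set

$$
m=\lceil n^{2/(4+d)}\rceil,\quad N=\lfloor n/2\rfloor,\quad \nu=(DK)^{1/2},\quad \tau=\alpha/160,
$$

$$
\eta=\{\tau/(N\nu)\}^{1/2},\qquad \rho=1/(N\eta). \tag{3}
$$

Start from $a_0=0$ and $\beta_0=0$, write $b_i=b_{\beta_i}$, and for $i=1,\dots,N$ compute

$$
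\begin{aligned}
a_i&=a_{i-1}+\eta\,\delta_i\{y_i-b_{i-1}(x_i)\}\,e(v_i),\\
\beta_i&=\beta_{i-1}+\eta\,\delta_i\langle a_{i-1},e(v_i)\rangle\,\Phi(x_i).
\end{aligned} \tag{4}
$$

The vector $a_i$ records the residual totals. Each respondent moves the scan in proportion to the total already accumulated in that respondent's cell. The estimator is

$$
\hat\mu=\frac1N\sum_{i=1}^N\{\delta_iy_i+(1-\delta_i)b_{i-1}(x_i)\}. \tag{5}
$$

The size of the state $w_i=(a_i,\beta_i)$ indicates how hard it is to balance the residuals. Run (4) again on the next $N$ observations to obtain $w_i'$, and put

$$
\hat V=1+\langle w_N,w_N'\rangle+\frac1N\sum_{i=0}^{N-1}\langle w_i,w_i'\rangle .
$$

The proposed interval is

$$
\mathcal I_n=\hat\mu\pm\Lambda\,(dD/m+2\rho)\,\{8\max(\hat V,0)/\alpha\}^{1/2}. \tag{6}
$$

Since $\langle\Phi(x),\Phi(x')\rangle=\prod_l\{1-\max(x_l,x_l')/2\}$, no grid of thresholds is needed. The computation takes $O\{n^2(d+k)\}$ operations.

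Recursion (4) is stochastic gradient descent–ascent (Nemirovski *et al.*, 2009), which Dai *et al.* (2017) applied to conditional expectations. The averaging in (5) follows Polyak & Juditsky (1992). The usual analysis gives a noise term of order $(K/n)^{1/2}$. Our analysis reduces this to $K^{1/4}n^{-1/2}$, a gain otherwise associated with higher-order $U$-statistics (Robins *et al.*, 2008).

## 3 Theory

An interval is *honest* over a class of laws if it covers $\mu$ with probability at least $1-\alpha$ under each of them. We first record that exclusion alone does not help honest inference. The argument is of a familiar type (Robins & Ritov, 1997; Shah & Peters, 2020).

**Proposition 1.** *Suppose an interval is honest over all laws satisfying Conditions 1 and 3. Then it is honest over all laws satisfying Condition 3 and $\mathrm{pr}(\delta=1\mid y,u,z)\ge1/\Lambda$, whether or not (1) holds.*

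The situation changes when the instrument is ordered. Let $\|h\|_\delta^2=E(\delta h^2)$, and define

$$
\Omega(t)=\inf_\beta\{\|y-Tb_\beta\|_\delta+t\|\beta\|\}.
$$

This measures how closely scans of moderate size reproduce the outcome. It is used only in the analysis.

**Theorem 1.** *Assume Conditions 1–3, and let $t_n=n^{-2/(4+d)}$. For every $n\ge2$, $\mathrm{pr}(\mu\in\mathcal I_n)\ge1-\alpha$ and*

$$
E|\mathcal I_n|+\{E(\hat\mu-\mu)^2\}^{1/2}\le C\Lambda\{t_n+\Omega(t_n)\},
$$

*where $C$ depends only on $d$, $D$ and $\alpha$. The right side tends to zero whenever $y$ lies in the $\|\cdot\|_\delta$-closure of $\{Tb:\|b\|_\delta<\infty\}$.*

The closure condition is the identifying condition of Li *et al.* (2023), and it is implied by completeness. Coverage does not require it. If some scan is a representer, then $\Omega(t)=O(t)$. The length is then $O(n^{-2/5})$ without auxiliary variables and $O(n^{-1/3})$ with one. The exponent does not depend on the number of instruments.

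For $0<\kappa\le1$, let $\mathcal P(\kappa,B)$ consist of the laws in $\mathcal P$ with $\Omega(t)\le Bt^\kappa$ for $0<t\le1$. Smaller values of $\kappa$ describe more ill-posed problems, in which a representer need not exist.

**Theorem 2.** *Let $\alpha<1/2$, $0<\kappa\le1$ and $B\ge B_0(d,k,D,\Lambda,\alpha)$. As $n\to\infty$,*

$$
\inf_{\tilde\mu}\sup_{\mathcal P(\kappa,B)}\{E(\tilde\mu-\mu)^2\}^{1/2}\;\asymp\;\inf_{\mathcal I}\sup_{\mathcal P(\kappa,B)}E|\mathcal I|\;\asymp\; n^{-2\kappa/(4+d)},
$$

*where the infima are over all estimators and over all intervals honest over $\mathcal P(\kappa,B)$. Both rates are attained by (5) and (6).*

Thus one interval, honest over all of $\mathcal P$, has the same order of length as the best interval built with knowledge of $\kappa$ and $B$.

We next consider stronger orderings, with $d=k=1$. The instrument is *totally positive of order $s+1$* if

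$$
\det\{\mathrm{pr}(z\in B_j\mid y=y_i)\}_{i,j=1}^l\ge0
$$

for all $l\le s+1$, all $y_1<\dots<y_l$ and all disjoint intervals $B_1<\dots<B_l$. Order two is a monotone likelihood ratio. One-parameter exponential families are totally positive of every order (Karlin, 1968).

Let $\mathcal T_s(B)$ consist of the laws in $\mathcal P$ that are totally positive of order $s+1$ and have a representer in the Sobolev ball $\sum_{j=0}^s\int_0^1(b^{(j)})^2\le B^2$.

**Theorem 3.** *For every integer $s\ge1$ and $B\ge B_0(s,D,\Lambda)$, as $n\to\infty$,*

$$
\inf_{\tilde\mu}\sup_{\mathcal T_s(B)}\{E(\tilde\mu-\mu)^2\}^{1/2}\asymp n^{-2s/(4s+1)}.
$$

*The rate is attained by (4)–(5) with suitable $e$ and $\Phi$. The lower bound holds for laws whose representers are polynomials of degree $s+1$.*

The exponents $2/5,\,4/9,\,6/13,\dots$ increase to $1/2$. By the last assertion, a smoother representer cannot compensate for a weaker ordering. The exponents are those for detecting a signal with $s$ derivatives (Ingster & Suslina, 2003). The connection comes from Lemma 4 below: seen through such an instrument, every bounded odds function is within $O(K^{-s})$ of one with total variation $O(K)$.

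Theorem 3 presupposes a representer. Without that knowledge, stronger orderings do not shorten honest intervals. Keep $d=k=1$, let $p_j(y)$ be the density of $y$ on the event $\{\delta=j\}$, and let $f(z\mid y)$ be the instrument density with respect to a fixed measure, written $dz$. Call $P\in\mathcal P$ *regular* if:

- $p_0$ and $p_1$ are positive and continuous on $[0,1]$, with $p_0+p_1<\min(D,\Lambda p_1)$;
- $f$ is twice continuously differentiable in $y$, with $\int\sup_y\{(\partial_yf)^2+(\partial_y^2f)^2\}/\inf_yf\;dz<\infty$.

Let $\mathcal W(P)$ consist of the laws in $\mathcal P$ whose instrument density is $f\{z\mid h(y)\}$ for some smooth bijection $h$ of $[0,1]$ with $1/2\le h'\le2$.

**Theorem 4.** *Let $P$ be regular and $\alpha<1/2$. There is $c>0$ such that, for all large $n$, every interval honest over $\mathcal W(P)$ satisfies $E_P|\mathcal I|\ge c\,n^{-2/5}$.*

This bound holds at each regular law, not only in the worst case. The alternatives in its proof inherit every order of total positivity from $P$. They also inherit completeness of $y$ given $z$ among respondents.

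## 4 An illustration

Let $y$ be uniform, let $z\mid y\sim\mathrm{Beta}(2+y,3-y)$, and let response follow a tilting model with $\max(1/\pi)<\Lambda$. The instrument follows an exponential family in $\log\{z/(1-z)\}$, so it is complete and totally positive of every order. The law is regular, and $b(z)=5z-2$ is its unique representer.

Once the tilting model is no longer assumed, no finite set of thresholds identifies $\mu$. To see this, regress $y$, in the norm $\|\cdot\|_\delta$, on a constant and the functions $\mathrm{pr}(z\le\xi_j\mid y)$. The residual $q$ is bounded, and it is nonzero because the representer is not a step function. Keep the respondents' law fixed and replace $r$ by $r+tq$ for small $t$. The law of the discretized data is unchanged, while $\mu$ moves by $t\|q\|_\delta^2$.

Scanning all thresholds gives an honest interval of length $O(n^{-2/5})$ by Theorem 1. By Theorem 4 this order cannot be improved at this law. Theorem 3 nevertheless gives, for each $\varepsilon>0$, an estimator with error $O(n^{-1/2+\varepsilon})$ uniformly over all response mechanisms satisfying Condition 1.

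## 5 Discussion

Ganguli & Todem (2021) presented scanning as a way to gain efficiency within a response model. Without such a model, scanning can be necessary for consistency, and the strength of the ordering determines the rate. Theorem 4 also shows that root-$n$ intervals must rest on restrictions beyond exclusion, completeness and order.

The estimator does not depend on $\Lambda$, and the length of (6) is proportional to $\Lambda$, so sensitivity to this bound is easy to report. The proof of Theorem 1 applies unchanged to the mean of any coordinatewise monotone function of $v$ with values in $[0,1]$, such as $I\{y\le t\}$.

The results concern rates. The constants in (6) are conservative, and we have not studied numerical performance. When $\mu$ is not identified, the interval remains valid but need not converge to the sharp bounds. Theorems 3 and 4 treat one instrument without auxiliary variables, and the estimator in Theorem 3 uses the value of $s$. We do not know whether its rate can be attained with fewer than $s$ derivatives of the representer.

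## Appendix

*Regularity conditions.* The constants $\Lambda>1$ and $D>1$ are known.

**Condition 1.** Equation (1) holds for a measurable function $\pi$ with $1/\Lambda\le\pi\le1$.

**Condition 2.** For every $\xi\in[0,1]^k$, some version of $\mathrm{pr}(z\le\xi\mid v)$ is nondecreasing in some coordinates of $v$ and nonincreasing in the others. The directions may depend on $\xi$ and need not be known.

**Condition 3.** The vector $v$ has a Lebesgue density on $[0,1]^d$ bounded by $D$.

---

# Supplementary Material: Proofs

Throughout, $R=\Lambda-1$, so that $0\le r\le R$. The Hilbert–Schmidt norm is written $\|\cdot\|_{\rm HS}$.

## Proof of Proposition 1

Let $P$ belong to the larger class. Write its law of $(v,z)$ as $z=\zeta(v,U)$, with $U$ uniform and independent of $v$. Divide $[0,1]^d$ into $M$ sets of equal volume, let $j(v)$ index the set containing $v$, and draw independent uniforms $U_1,\dots,U_M$.

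Given these uniforms, keep the law of $v$, set $z=\zeta(v,U_{j(v)})$, and draw $\delta$ given $(v,z)$ as under $P$. Since $z$ is now a function of $v$, this law satisfies Conditions 1 and 3. Its mean is $\mu(P)$.

Averaged over the uniforms, a sample from this law can be coupled to equal a sample from $P$ unless two of the $v_i$ fall in the same set. That event has probability at most $n^2D/M$. Coverage under $P$ is therefore at least $1-\alpha-n^2D/M$. Let $M\to\infty$. ∎

## Proof of Theorem 1

**Lemma 1.** *Let $\bar r$ equal, on each cell, the mean of $r$ among respondents in that cell, and zero on null cells. Then $|E\{\delta(\bar r-r)y\}|$ and $\|E\{\delta(\bar r-r)\Phi(x)\}\|$ are at most $dD\Lambda/(2m)$.*

*Proof.* Let $\phi:[0,1]^d\to[0,1]$ be coordinatewise monotone. After reflections we may assume it is nondecreasing. Its oscillation on a cell is at most its increment between the lowest and highest corners. These increments telescope along each diagonal chain of cells, and there are at most $dm^{d-1}$ chains. Hence the oscillations sum to at most $dK/m$.

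By Conditions 1 and 2,

$$
E[I\{x\le\xi\}\mid v,\delta=1]=I\{u\le\xi_u\}\,\mathrm{pr}(z\le\xi_z\mid v)
$$

is a product of two such functions. Its oscillations therefore sum to at most $2dK/m$, and so do those of $y$.

The covariance of two variables is in absolute value at most a quarter of the product of their ranges. Apply this among respondents within each cell, which has probability at most $D/K$. Summing gives the bound $(D/K)(\Lambda/4)(2dK/m)$ for $y$ and for every $\xi$. Finally, $W$ is a probability measure. ∎

The next lemma allows general features, so that it also serves for Theorem 3.

**Lemma 2.** *Assume Condition 1. Let $e(v)$ be bounded with values in a Euclidean space, and let $\Phi(x)$ take values in the unit ball of a separable Hilbert space. Suppose $\nu\ge1$, $0<\tau\le1/16$ and*

$$
E\{\delta_1\delta_2\langle e(v_1),e(v_2)\rangle^2\}\le\nu^2. \tag{7}
$$

*Define the procedure by (3)–(5), and let $V=E\hat V$. Then:*

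*(i) $V\ge1$ and $\mathrm{var}(\hat V)\le20\tau V^2$.*

*(ii) Suppose $r_\lambda(v)=\langle\lambda,e(v)\rangle$ takes values in $[0,R]$, and put*

$$
\epsilon^2=[E\{\delta(r_\lambda-r)y\}]^2+\|E\{\delta(r_\lambda-r)\Phi(x)\}\|^2 .
$$

*Then $\{E(\hat\mu-\mu)^2\}^{1/2}\le(2V)^{1/2}\{\epsilon+\rho(\|\lambda\|+\Lambda)\}$.*

*(iii) For every $\beta$, $V^{1/2}\le1+3\|\beta\|+2\rho^{-1}\|E[\delta\{y-b_\beta(x)\}e(v)]\|$.*

*Proof.* Put $\tilde w_i=(w_i,1)$. Recursion (4) reads $w_i=w_{i-1}+\eta M_i\tilde w_{i-1}$, where

$$
M_i(a,\beta,t)=\delta_i\big(\{ty_i-\langle\beta,\Phi(x_i)\rangle\}e(v_i),\ \langle a,e(v_i)\rangle\Phi(x_i)\big).
$$

These operators are independent and identically distributed, and

$$
\langle M_1,M_2\rangle_{\rm HS}=\delta_1\delta_2\langle e(v_1),e(v_2)\rangle\{y_1y_2+2\langle\Phi(x_1),\Phi(x_2)\rangle\}.
$$

In orthonormal coordinates,

$$
\sum_{j,l,p,q}\{E(M_{1,jp}M_{1,lq})\}^2=E\langle M_1,M_2\rangle_{\rm HS}^2\le9\nu^2 .
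$$

By the Cauchy–Schwarz inequality, every fixed Hilbert–Schmidt operator $S$ therefore satisfies

$$
\|E(M_1SM_1^*)\|_{\rm HS}\le3\nu\|S\|_{\rm HS}. \tag{8}
$$

Define $A\beta=E\{\delta b_\beta(x)e(v)\}$, $J(a,\beta)=(-A\beta,A^*a)$ and $c_0=(E\{\delta ye(v)\},0)$. Then $E(M_1)\tilde w=Jw+c_0$. By (7),

$$
\|J\|^2\le\|A\|_{\rm HS}^2=E\{\delta_1\delta_2\langle e(v_1),e(v_2)\rangle\langle\Phi(x_1),\Phi(x_2)\rangle\}\le\nu .
$$

Since $J^*=-J$, the operator $U=\mathrm{Id}+\eta J$ satisfies $\|U\|^2\le1+\eta^2\nu=1+\tau/N$.

Let $\bar w_i$ and $\Sigma_i$ be the mean and covariance operator of $w_i$, and let $S_i=E(\tilde w_i\otimes\tilde w_i)$. Independence of the two runs gives

$$
V=1+\|\bar w_N\|^2+N^{-1}\sum_{i<N}\|\bar w_i\|^2 .
$$

We also have $\|S_i\|_{\rm HS}\le1+\|\bar w_i\|^2+\|\Sigma_i\|_{\rm HS}$ and

$$
w_i-\bar w_i=U(w_{i-1}-\bar w_{i-1})+\eta(M_i-EM_i)\tilde w_{i-1}.
$$

The last term is a martingale difference. Its covariance lies between $0$ and $\eta^2E(M_1S_{i-1}M_1^*)$ in the positive semidefinite order, and the Hilbert–Schmidt norm is monotone on positive operators. Thus (8) gives

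$$
\|\Sigma_i\|_{\rm HS}\le(1+4\tau/N)\|\Sigma_{i-1}\|_{\rm HS}+(3\tau/N)(1+\|\bar w_{i-1}\|^2).
$$

Iterating from $\Sigma_0=0$, we obtain for $i\le N$

$$
\|\Sigma_i\|_{\rm HS}\le3\tau\exp(4\tau)V\le4\tau V,\qquad \|S_N\|\le2V,\qquad N^{-1}\sum_{i<N}\|S_i\|\le2V. \tag{9}
$$

(i) By independence and (9),

$$
\mathrm{var}\langle w_i,w_i'\rangle=2\langle\bar w_i,\Sigma_i\bar w_i\rangle+\|\Sigma_i\|_{\rm HS}^2\le8\tau V\|\bar w_i\|^2+16\tau^2V^2 .
$$

Convexity of the variance gives $\mathrm{var}(\hat V)\le2\{8\tau V(V-1)+32\tau^2V^2\}\le20\tau V^2$.

(ii) Summing the first line of (4) gives

$$
\rho\langle\lambda,a_N\rangle=N^{-1}\sum_{i=1}^N\delta_ir_\lambda(v_i)\{y_i-b_{i-1}(x_i)\}.
$$

Put $\omega_i=\delta_i\{1+r_\lambda(v_i)\}$ and $\ell_i=(0,(1-\omega_i)\Phi(x_i),\omega_iy_i)$. Then $\|\ell_i\|^2\le2\Lambda^2$ and

$$
\hat\mu+\rho\langle\lambda,a_N\rangle=N^{-1}\sum_{i=1}^N\langle\ell_i,\tilde w_{i-1}\rangle .
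$$

Condition 1 gives $E\{\delta(1+r)\mid y,x\}=1$, so $E\ell_i=(0,0,\mu)+g$ with $\|g\|=\epsilon$. Hence

$$
\hat\mu-\mu=\frac1N\sum_{i=1}^N\langle\ell_i-E\ell_i,\tilde w_{i-1}\rangle+\frac1N\sum_{i=1}^N\langle g,\tilde w_{i-1}\rangle-\rho\langle\lambda,a_N\rangle .
$$

The first sum is a martingale. By (9), the three terms have root mean squares at most $(2V)^{1/2}$ times $\Lambda(2/N)^{1/2}$, $\epsilon$ and $\rho\|\lambda\|$, respectively. The claim follows because $\rho\ge4N^{-1/2}$.

(iii) Let $q=E[\delta\{y-b_\beta(x)\}e(v)]$, so that $c_0=(q,0)-J(0,\beta)$. Then

$$
\bar w_i=\eta\sum_{j<i}U^jc_0=(\mathrm{Id}-U^i)(0,\beta)+\eta\sum_{j<i}U^j(q,0).
$$

For $j\le N$ we have $\|U^j\|\le\exp(\tau/2)<1.04$. Thus $\|\bar w_i\|\le2.04\|\beta\|+1.04\|q\|/\rho$. Now use $V^{1/2}\le1+2^{1/2}\max_i\|\bar w_i\|$. ∎

We now prove the theorem. For the cell features, the left side of (7) is

$$
K^2\sum_j\mathrm{pr}(\delta=1,\ v\in\text{cell }j)^2\le DK=\nu^2 .
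$$

The function $\bar r$ of Lemma 1 equals $r_\lambda$ for some $\lambda$ with $\|\lambda\|\le\Lambda$, and it has $\epsilon\le dD\Lambda/m$. With $H=\Lambda(dD/m+2\rho)$, Lemma 2(ii) gives $E(\hat\mu-\mu)^2\le2VH^2$.

By Markov's inequality, $|\hat\mu-\mu|\le H(4V/\alpha)^{1/2}$ with probability at least $1-\alpha/2$. By Lemma 2(i), $\mathrm{pr}(\hat V<V/2)\le80\tau=\alpha/2$. Together these prove coverage.

Lemma 2(i) also gives $E|\hat V|\le3V/2$. So both the expected length and the root mean squared error are at most $CHV^{1/2}$. The Cauchy–Schwarz inequality within cells gives

$$
\|E[\delta\{y-b_\beta(x)\}e(v)]\|^2\le D\|y-Tb_\beta\|_\delta^2 .
$$

Since $1/m\asymp\rho\asymp t_n$, the stated bound follows from Lemma 2(iii).

For the last assertion, $T$ is a contraction in $\|\cdot\|_\delta$, so it suffices to show that scans are dense. If $h(x)$ is orthogonal to every scan, then $E[\delta h(x)I\{x\le\xi\}]=0$ for $W$-almost every $\xi$. By right-continuity this holds for every $\xi$, so $\|h\|_\delta=0$. ∎

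## Proof of Theorem 2

The lower bounds use mixtures over random signs, as in Ingster & Suslina (2003) and Robins *et al.* (2009).

**Lemma 3.** *Let $\bar p+\sum_j\sigma_j\Delta_j$ be a probability density for each $\sigma\in\{-1,1\}^K$, and let $G_{jl}=\int\Delta_j\Delta_l/\bar p$. If $n\|G\|_{\rm HS}\le1/2$, the uniform mixture of the $n$-fold products is within total variation distance $n\|G\|_{\rm HS}$ of $\bar p^{\otimes n}$.*

*Proof.* Let $\sigma,\sigma'$ be independent sign vectors and $g$ a standard normal vector. Using $\cosh t\le\exp(t^2/2)$ twice, the chi-squared divergence satisfies

$$
\begin{aligned}
1+\chi^2&=E(1+\sigma^TG\sigma')^n\le E\exp(n\sigma^TG\sigma')\le E\exp(n^2\|G\sigma\|^2/2)\\
&=E\exp(ng^TG\sigma)\le E\exp(n^2\|Gg\|^2/2)=\det(\mathrm{Id}-n^2G^2)^{-1/2}.
\end{aligned}
$$

This is at most $(1-n^2\|G\|_{\rm HS}^2)^{-1/2}\le1+n^2\|G\|_{\rm HS}^2$. Total variation is at most $(\chi^2)^{1/2}$. ∎

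We set up the construction for general $s$; here $s=1$. Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $L_1(t)=12^{1/2}(t-1/2)$. Fix a nonzero smooth function $\varphi$, supported in $(0,1)$, with $|\varphi|\le1$ and orthogonal to all polynomials of degree at most $s+1$. For a small constant $c>0$, put

$$
m=\lceil n^{2/(4s+d)}\rceil,\qquad \epsilon=c^{s+1}m^{-s},\qquad \psi_\sigma(v)=\sum_{j\in\{0,\dots,m-1\}^d}\sigma_j\prod_{l=1}^d\varphi(mv_l-j_l).
$$

The function $q(u)=\int\psi_\sigma^2\,dy$ does not depend on $\sigma$, and its integral is $\bar q=(\int\varphi^2)^d$.

Let $\bar\pi=2/(1+\Lambda)$. We give $(v,z)$ density $\bar\pi f(z\mid v)$ on $\{\delta=1\}$ and $p_0(v)f(z\mid v)$ on $\{\delta=0\}$. If $\int p_0=1-\bar\pi$ and $p_0=1-\bar\pi+O(c)$, then Conditions 1 and 3 hold for small $c$. We take $k=1$, since further instruments can be independent uniforms. Define

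$$
\begin{aligned}
f_\sigma^\pm&=1+c\Big\{\sum_{l=1}^dL_1(v_l)-\epsilon^\kappa L_2(y)\Big\}L_1(z)+\epsilon L_2(y)L_2(z)+\epsilon\psi_\sigma(v)\{L_3(z)\pm L_2(z)\},\\
p_{0,\sigma}^\pm&=1-\bar\pi+c\psi_\sigma(v)\mp c\,q(u)\{L_2(y)+\epsilon^\kappa L_1(y)\}.
\end{aligned}
$$

*Membership in the class.* For small $c$, $f_\sigma^\pm$ is a conditional density bounded below by $1/2$. For $j\ge1$ we have $\int_0^\xi L_j=O\{\xi(1-\xi)\}$. Hence

$$
\partial_{v_l}\mathrm{pr}(z\le\xi\mid v)=\{-6c+O(c\epsilon^\kappa+c^2)\}\,\xi(1-\xi),
$$

and Condition 2 holds for small $c$ and large $n$. Consider the polynomials

$$
b^{(0)}=\tfrac12+12^{-1/2}\Big\{c^{-1}L_1(z)-\sum_{l\ge2}L_1(v_l)\Big\},\qquad b^{(1)}=12^{-1/2}\{L_2(z)\mp L_3(z)\}.
$$

They satisfy $Tb^{(0)}=y-12^{-1/2}\epsilon^\kappa L_2(y)$ and $T(b^{(0)}+\epsilon^{\kappa-1}b^{(1)})=y$. Using the first scan when $t\ge\epsilon$ and the second when $t<\epsilon$ gives $\Omega(t)\le B_0t^\kappa$ for $t\le1$.

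*Observed laws.* By orthogonality, the density of $(u,z)$ on $\{\delta=0\}$ is

$$
\int p_{0,\sigma}^\pm f_\sigma^\pm\,dy=(1-\bar\pi)\Big\{1+c\sum_{l\ge2}L_1(v_l)L_1(z)\Big\}+c\epsilon\,q(u)L_3(z).
$$

This depends on neither $\sigma$ nor the sign $\pm$. Both families therefore have the form required in Lemma 3, with the same $\bar p$. In each family $G$ is diagonal with entries $O(\epsilon^2m^{-d})$, so

$$
n\|G\|_{\rm HS}=O(n\epsilon^2m^{-d/2})=O(c^{2s+2}). \tag{10}
$$

Choose $c$ so that the two mixtures are within total variation distance $(1-2\alpha)/2$.

*Conclusion.* The means in the two families are $\mu^\pm=\tfrac12\mp12^{-1/2}c\,\bar q\,\epsilon^\kappa$. Under one of the mixtures, any estimator errs by at least $|\mu^+-\mu^-|/2$ with probability at least $1/4$. Under either mixture, an honest interval contains both means with probability at least $(1-2\alpha)/2$. Since $\epsilon\asymp t_n$, both lower bounds follow. The upper bounds follow from Theorem 1. ∎

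## Proof of Theorem 3

For $s=1$, the identity $b(z)=b(1)-\int_0^1I\{z\le\xi\}b'(\xi)\,d\xi$ shows that the upper bound is a case of Theorem 1. For $s\ge2$ we need the following approximation result. Its proof combines generalized divided differences (Mühlbach, 1973) with an extremal argument from the theory of Chebyshev systems (Karlin & Studden, 1966).

**Lemma 4.** *Let $d=k=1$ and $s\ge2$. Assume Conditions 1 and 3 and total positivity of order $s+1$. For each integer $K\ge1$ there is a step function $\bar r:[0,1]\to[0,R]$, with total variation at most $C_sRK$, such that*

$$
|E[\delta\{\bar r(y)-r(y)\}g(z)]|\le C_sRK^{-s}
$$

*for all $g$ in $\mathcal G=\{1,z,\dots,z^{s-1}\}\cup\{(z-\xi)_+^{s-1}:0\le\xi\le1\}$.*

*Proof. Step 1: reduction to a matrix.* Let $M>K^s+s$ be a multiple of $K$. Divide the range of $y$ into consecutive intervals $A_1,\dots,A_M$ of equal probability among respondents. Divide the range of $z$ into intervals $B_1,\dots,B_M$ of equal length, with left endpoints $z_j$. Put

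$$
Q_{ij}=\mathrm{pr}(z\in B_j\mid y\in A_i,\delta=1),\qquad (Qg)_i=\sum_jQ_{ij}g(z_j).
$$

By multilinearity, all minors of $Q$ of order at most $s+1$ are nonnegative. Let $r_i$ be the mean of $r$ among respondents in $A_i$.

Each $g\in\mathcal G$ is nondecreasing and $s$-Lipschitz, with values in $[0,1]$. Total positivity of order two makes $Tg$ nondecreasing, so its oscillations over the $A_i$ sum to at most one. Hence, if $\bar r$ takes the value $\bar r_i\in[0,R]$ on $A_i$,

$$
E\{\delta(\bar r-r)g(z)\}=\frac{\mathrm{pr}(\delta=1)}M\sum_i(\bar r_i-r_i)(Qg)_i+O(sR/M), \tag{11}
$$

uniformly over $\mathcal G$ and $\bar r$.

By Whitney (1952), a matrix whose minors up to a given order are nonnegative is a limit of matrices whose minors up to that order are positive. Perturbing $Q$ and renormalizing its rows, we may assume that all its minors of order at most $s+1$ are positive, with (11) still valid.

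*Step 2: generalized derivatives.* For $0\le l\le s$, the Cauchy–Binet and Vandermonde formulas show that $\det[Q1,Qz,\dots,Qz^l]$ is positive on any $l+1$ increasing rows. For $i\le M-l$, define

$$
\mathcal D_lg(i)=\frac{\det[Q1,\dots,Qz^{l-1},Qg]}{\det[Q1,\dots,Qz^{l-1},Qz^l]},
$$

with both determinants taken on rows $i,\dots,i+l$. Thus $\mathcal D_0g=Qg$. By Cauchy–Binet again, $\mathcal D_lg(i)$ is a convex combination of ordinary divided differences of $g$ of order $l$.

For $1\le l\le s$ there are numbers $\omega_l(i)>0$, not depending on $g$, such that

$$
\mathcal D_{l-1}g(i+1)-\mathcal D_{l-1}g(i)=\omega_l(i)\,\mathcal D_lg(i). \tag{12}
$$

Indeed, the left side and $\mathcal D_lg(i)$ are linear forms in the $l+1$ numbers $(Qg)_i,\dots,(Qg)_{i+l}$. Both vanish on the $l$ independent vectors $Q1,\dots,Qz^{l-1}$, so they are proportional. Both give a positive coefficient to $(Qg)_{i+l}$.

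Take $g=z^l$ in (12). Its divided differences of order $l$ equal one, and those of order $l-1$ lie in $[0,l]$. Summing over $i$ gives $\sum_i\omega_l(i)\le l$.

*Step 3: blocks.* Group the rows $i\le M-s$ according to the integer part of

$$
K\Big\{\frac{i-1}M+\sum_{l=1}^{s-1}\sum_{j<i}\omega_l(j)\Big\},
$$

and let each of the last $s$ rows form a block of its own. There are at most $(1+s^2)K+s$ blocks. Each block $\{i_0,\dots,i_1\}$ has at most $M/K$ rows and satisfies $\sum_{i_0\le j<i_1}\omega_l(j)\le1/K$ for $l<s$.

*Step 4: choice of $\bar r$.* On each block, maximize $\sum_i\bar r_i(Qz^s)_i$ subject to $0\le\bar r_i\le R$ and

$$
\sum_i(\bar r_i-r_i)(Qz^j)_i=0\qquad(j=0,\dots,s-1). \tag{13}
$$

The vector $(r_i)$ is feasible. By linear programming duality, there is a monic polynomial $p$ of degree $s$ such that $\bar r_i=R$ where $(Qp)_i>0$ and $\bar r_i=0$ where $(Qp)_i<0$.

Suppose that, for some $t\in(0,R)$, the indicator $I\{\bar r_i>t\}$ changes value more than $s$ times in the block. Then $Qp$ alternates weakly in sign on $s+2$ rows. On those rows $\det[Q1,\dots,Qz^s,Qp]=0$. All terms in its expansion along the last column have the same sign, so $Qp$ vanishes on these rows. This contradicts the linear independence of $Q1,\dots,Qz^s$ there.

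Integrating over $t$, the variation of $\bar r$ within a block is at most $sR$. Adding the jumps between blocks gives total variation at most $C_sRK$.

*Step 5: the error.* For $g=z^j$ with $j<s$, the sum in (11) vanishes by (13). Now let $g=(z-\xi)_+^{s-1}$. Its divided differences of order $s-1$ lie in $[0,1]$, and those of order $s$ are nonnegative. By (12), $\mathcal D_{s-1}g$ is nondecreasing with values in $[0,1]$.

Blocks with one row contribute nothing, because (13) forces $\bar r_i=r_i$ there. On any other block, let $\Delta=\mathcal D_{s-1}g(i_1)-\mathcal D_{s-1}g(i_0)$. Solving a triangular system, choose a polynomial $p$ of degree less than $s$ with $\mathcal D_l(g-p)(i_0)=0$ for all $l<s$.

Since $\mathcal D_{s-1}p$ is constant, $|\mathcal D_{s-1}(g-p)|\le\Delta$ on the block. Summing (12) successively for $l=s-1,\dots,1$ gives $|Q(g-p)|\le K^{-(s-1)}\Delta$ there. By (13), the block contributes at most $RK^{-s}\Delta$ to (11). The increments $\Delta$ sum to at most one over the blocks, and $M>K^s$. ∎

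*Upper bound.* Let $s\ge2$, $K=\lceil n^{2/(4s+1)}\rceil$ and $\tau=1/16$. Constants may now depend on $s$, $B$, $D$ and $\Lambda$. Use the integrated dichotomizations

$$
\Phi(z)=(s+1)^{-1/2}\big(1,z,\dots,z^{s-1},(z-\cdot\,)_+^{s-1}\big)\in\mathbb R^s\oplus L_2[0,1].
$$

By Taylor's formula, the representer is $\langle\beta,\Phi\rangle$ with $\|\beta\|\le C$. Lemma 2(iii) then gives $V\le C$ for any admissible $e$.

The jumps of the function $\bar r$ in Lemma 4 have unknown locations, so we use cells at several scales. Let $e^{(l)}$ be the cell feature of Section 2 for $2^lK$ equal cells, and put

$$
e(y)=\big(2^{-3l/8}e^{(l)}(y)\big)_{l=0}^{L},\qquad L=\lceil\log_2n\rceil .
$$

By Minkowski's inequality, (7) holds with $\nu=7(DK)^{1/2}$, since $\sum_l2^{-3l/4}(2^lDK)^{1/2}\le7(DK)^{1/2}$.

Let $\Pi_l$ denote Lebesgue averaging over the cells of level $l$. The variation bound in Lemma 4 gives

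$$
\int|\bar r-\Pi_l\bar r|\le C2^{-l},\qquad \int(\bar r-\Pi_l\bar r)^2\le C2^{-l}.
$$

Telescoping over levels, $\Pi_L\bar r=\langle\lambda,e\rangle$ with

$$
\|\lambda\|^2=\int(\Pi_0\bar r)^2+\sum_{l=1}^L2^{3l/4}\int(\Pi_l\bar r-\Pi_{l-1}\bar r)^2\le C .
$$

Thus $r_\lambda=\Pi_L\bar r$ takes values in $[0,R]$. By Lemma 4 and Condition 3,

$$
\|E\{\delta(r_\lambda-r)\Phi\}\|\le C(K^{-s}+n^{-1}).
$$

The representer gives $E\{\delta(r_\lambda-r)y\}=\langle\beta,E\{\delta(r_\lambda-r)\Phi\}\rangle$, so this term is of the same order. Lemma 2(ii) now bounds the root mean squared error by

$$
C(K^{-s}+K^{1/4}n^{-1/2})\le Cn^{-2s/(4s+1)} .
$$

*Lower bound.* Use the notation from the proof of Theorem 2, with $d=1$ and any $s\ge1$. Define

$$
\begin{aligned}
f_\sigma^\pm(z\mid y)&=\sum_{j=0}^sc^jL_j(y)L_j(z)+\epsilon\psi_\sigma(y)\{L_{s+1}(z)\pm L_1(z)\},\\
p_{0,\sigma}^\pm(y)&=1-\bar\pi+c\psi_\sigma(y)\mp\epsilon\bar qL_1(y).
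\end{aligned}
$$

Regard $f_\sigma^\pm$ as a sum of $s+2$ products, indexed by $j=0,\dots,s+1$. In product $j$, the derivatives up to order $s$ of the factor in $y$ are $O(c^j)$, because $\epsilon m^s=c^{s+1}$. Those of the factor in $z$ are $O(1)$.

For $l\le s+1$, take increasing points $y_1,\dots,y_l$ and $z_1,\dots,z_l$. Divide $\det\{f_\sigma^\pm(z_j\mid y_i)\}$ by the two Vandermonde determinants and expand by Cauchy–Binet. Each index set $J$ of size $l$ contributes a product of two determinants of divided differences of order at most $s$. This contribution is $O(c^{\sum_{j\in J}j})$, uniformly in the points, $\sigma$ and $n$.

The set $J=\{0,\dots,l-1\}$ contributes a positive constant times $c^{l(l-1)/2}$, and every other set carries a higher power of $c$. So for small $c$ all these determinants are positive. Integrating over intervals in $z$ proves total positivity of order $s+1$, and hence Condition 2.

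The polynomial $\tfrac12+12^{-1/2}c^{-1}\{L_1(z)\mp L_{s+1}(z)\}$ is a representer, so the laws belong to $\mathcal T_s(B_0)$. The density of $z$ on $\{\delta=0\}$ is $1-\bar\pi+c\epsilon\bar qL_{s+1}(z)$ for all $\sigma$ and both signs. Lemma 3 and (10) therefore apply as before. The two means are $\tfrac12\mp12^{-1/2}\epsilon\bar q$, and $\epsilon\asymp n^{-2s/(4s+1)}$. ∎

## Proof of Theorem 4

Take $m=\lceil n^{2/5}\rceil$ and $\psi_\sigma$ as above, with $d=s=1$. Now put $\epsilon=c/m$ and $h_\sigma(y)=y+\epsilon\psi_\sigma(y)$. For small $c$, $h_\sigma'=1+O(c)$ and $h_\sigma$ maps each cell onto itself.

Let $P_\sigma$ have instrument density $f\{z\mid h_\sigma(y)\}$. Let its outcome density be $p_1$ on $\{\delta=1\}$ and $\{(p_0+c\psi_\sigma)\circ h_\sigma\}h_\sigma'$ on $\{\delta=0\}$. The latter has the same integral as $p_0$ and differs from it uniformly by $O(c)+o(1)$. Hence $P_\sigma\in\mathcal W(P)$ for small $c$ and large $n$. The change of variable $y\mapsto h_\sigma(y)$ shows that total positivity and completeness are inherited from $P$.

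*The means are separated.* Let $\chi(y)=h_\sigma^{-1}(y)-y$. Changing variables and using $\int y\psi_\sigma(y)\,dy=0$, we find

$$
\mu(P_\sigma)-\mu(P)=\int\chi p_0+c\int\chi\psi_\sigma .
$$

We have $|\chi|\le\epsilon$. On each cell, the integral of $\chi$ is minus that of $h_\sigma(y)-y$, which is zero. By uniform continuity of $p_0$, the first term is therefore $o(\epsilon)$. Also $\chi=-\epsilon\,\psi_\sigma\circ h_\sigma^{-1}=-\epsilon\{\psi_\sigma+O(c)\}$. Thus, for small $c$, large $n$ and every $\sigma$,

$$
\mu(P_\sigma)\le\mu(P)-\gamma_n,\qquad \gamma_n=\tfrac12c\epsilon\int\varphi^2\asymp n^{-2/5}.
$$

*The observed laws are close.* Let $\bar P$ agree with the observed law under $P$ on $\{\delta=0\}$. On $\{\delta=1\}$, give it the density

$$
p_1(y)\,[f\{z\mid y+\epsilon\psi_\sigma(y)\}+f\{z\mid y-\epsilon\psi_\sigma(y)\}]/2,
$$

which does not depend on $\sigma$. By Taylor's formula and regularity, its chi-squared divergence from the observed law under $P$ is $O(\epsilon^4)=o(1/n)$. The two $n$-fold products are therefore at total variation distance $o(1)$.

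The observed density under $P_\sigma$ has the form $\bar p+\sum_j\sigma_j\Delta_j$, where $\bar p$ is the density of $\bar P$. On $\{\delta=1\}$, $\Delta_j$ is supported on cell $j$ and is bounded by $\epsilon p_1\sup_y|\partial_yf|$. On $\{\delta=0\}$,

$$
|\Delta_j(z)|=c\,\Big|\int\varphi(my-j)f(z\mid y)\,dy\Big|\le c\,m^{-2}\sup_y|\partial_yf|,
$$

because $\int\varphi=0$. So $G$ is the sum of a diagonal matrix with entries $O(c^2m^{-3})$ and an $m\times m$ matrix with entries $O(c^2m^{-4})$. This gives $n\|G\|_{\rm HS}=O(c^2)$.

By Lemma 3, for small $c$ and large $n$, the mixture of the sampling laws under $P_\sigma$ is within total variation distance $(1-2\alpha)/2$ of the sampling law under $P$.

Under this mixture, an honest interval meets $(-\infty,\mu(P)-\gamma_n]$ with probability at least $1-\alpha$. Under $P$, it contains $\mu(P)$ with probability at least $1-\alpha$. Hence $\mathrm{pr}_P(|\mathcal I|\ge\gamma_n)\ge(1-2\alpha)/2$, which proves the theorem. ∎
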